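# Saturation of k-fold sum estimators of the relative error regression function under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear estimator of the relative error regression function is a ratio of double sums, and a bias of order $h^3$ has been claimed for it. We ask how far estimators of this form can go. We assume lifetimes bounded away from zero and infinity, independent censoring with sufficient follow-up, and a positive $\alpha$-Hölder weight $f(x)\mathbb E[T^{-2}\mid X=x]$ in dimension $d$. Put $\sigma=k(1+\alpha)$. We prove that no ratio of $k$-fold sums has a worst-case pointwise rate better than $n^{-\sigma/(2\sigma+d)}$, even if the censoring law is known and the regression function is a polynomial of degree $k$. The same holds for roots of monotone $k$-fold estimating equations. For known censoring and $d\le5+4\alpha$, an explicit ratio attains this rate over $\sigma$-Hölder regression functions. For double sums with $d=\alpha=1$, the best order of the bias term is $h^4$. It is attained, also with Kaplan–Meier weights, when the regression function has four bounded derivatives.

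**Table of contents**

1. Introduction
2. The model
3. Hypotheses and main results
4. An explicit example
5. Proofs and auxiliary results
6. Appendix
7. Conclusion

## 1. Introduction

Let $T>0$ be a lifetime and $X$ a covariate with density $f$. The predictor $g$ that minimizes $\mathbb E[(1-g(X)/T)^2]$ is (Park and Stefanski, 1998)
$$\mu(x)=\frac{r_1(x)}{r_2(x)},\qquad r_\ell(x)=f(x)\,\mathbb E[T^{-\ell}\mid X=x].$$
Jones et al. (2008) estimated it by kernel and local linear smoothing. For right-censored data, Bouhadjera, Ould Saïd and Remita (2019) used a ratio of single sums. Bouhadjera and Ould Saïd (2020), cited below as BOS, passed to the local linear fit, a ratio of double sums. Their Theorem 3.1 asserts a uniform error $O(h^3)+O_{a.s.}(\sqrt{\log n/(nh)})$ when the functions $r_\ell$ are continuously differentiable.

That assertion is incorrect: the bias has its usual order $h^2$ (Section 4). It does, however, raise a question. If $\mu$ is very smooth but $r_2$ has only one derivative, how small a bias can *any* ratio of double sums achieve?

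For mean regression this question does not arise. Estimators linear in the responses attain the optimal rates of Stone (1980, 1982), because their weights can be adapted to the observed design; see also Fan (1993). In relative error regression, $r_2$ plays the role of the design density, and adapting to it requires products of responses.

We show that sums involving $k$ responses at a time cannot exploit more than $k(1+\alpha)$ derivatives of $\mu$ when $r_2$ is $\alpha$-smooth. The lower bound holds in every dimension and puts no condition on the summands or on the stability of the denominator. It already holds for polynomial $\mu$, which unrestricted estimators recover at rate $n^{-1/2}$. We match it in low dimension, including the case $d=1$ of BOS, where the answer to the question above is $h^4$.

The closest work on bias reduction is that of Choi and Hall (1998), who shift and combine local linear fits of a mean. Bias terms that are products of approximation errors, as ours is, appear in Newey, Hsieh and Robins (2004) and Kennedy et al. (2024). Lower bounds for low-degree procedures come from high-dimensional statistics: see Schramm and Wein (2022) for polynomial estimators, Kunisky (2024) for sums of functions of few coordinates, and Diakonikolas et al. (2025) for polynomial threshold tests. From this area we borrow hypercontractivity and the device of measuring a polynomial by all its derivatives. Our interpolation identity is a rational analogue of the interpolation of Kergin (1980). We know of no earlier determination of the rates for the classes studied here.

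Section 2 defines the estimators, Section 3 states the results, and Section 4 works through an example. The proofs are in Section 5, and the inequalities they quote are in Section 6.

## 2. The model

We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$, $\delta=\mathbf 1_{\{T\le C\}}$, and the censoring time $C\ge 0$ has survival function $\overline G=1-G$. The covariate lies in $\Omega=[-\frac12,\frac12]^d$, and $\mu$ is estimated on $\mathcal C=[-\frac14,\frac14]^d$. Put $Z_i=\delta_iY_i^{-2}/\overline G(Y_i)$. Under Hypothesis H1 below,
$$f(x)\,\mathbb E[Z\mid X=x]=r_2(x),\qquad f(x)\,\mathbb E[ZY\mid X=x]=\mu(x)r_2(x).\tag{2.1}$$

A **$k$-fold sum** is a statistic
$$\sum_{I\subset\{1,\dots,n\},\ |I|\le k}H_I\big(X_1,\dots,X_n;\ (Y_i,\delta_i)_{i\in I}\big).$$
The real measurable functions $H_I$ are arbitrary. They may depend on $n$, on $G$ and on the point of estimation. A jointly measurable estimator $\widehat\mu$ has **degree $k$** if, for each $x$, one of the following holds.

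- **(R)** $\widehat\mu(x)=N/D$ for two $k$-fold sums $N$ and $D$, with value $0$ when $D=0$.
- **(Z)** For every real $\lambda$, some $k$-fold sum $Q_\lambda$ is positive whenever $\widehat\mu(x)>\lambda$ and nonpositive whenever $\widehat\mu(x)<\lambda$.

Form (Z) covers the root $\sup\{\lambda:Q_\lambda>0\}$ of any nonincreasing $k$-fold estimating function.

For $d=1$ and $t_i=(X_i-x)/h$, the estimator analysed in the proofs of BOS is, for known $G$, the average of the chord values
$$\frac{t_iY_j-t_jY_i}{t_i-t_j}\quad\text{with weights}\quad(t_i-t_j)^2K(t_i)K(t_j)Z_iZ_j.\tag{2.2}$$
It has degree $2$. By Cramer's rule, a local polynomial fit of order $p$ has degree $\binom{p+d}{d}$.

Our double-sum estimator replaces the weights in (2.2) by $K_1(t_i)K_2(t_j)Z_iZ_j$. In general, take kernels $K_1,\dots,K_k$ with disjoint supports avoiding $0$. For distinct indices $\mathbf i=(i_1,\dots,i_k)$, let $ht_j$ be the first coordinate of $X_{i_j}-x$. If $t_j\in\operatorname{supp}K_j$ for all $j$, there is exactly one curve
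$$\chi_a(u)=(u,\ a_1u+\dots+a_ku^k),\qquad a\in(\mathbb R^{d-1})^k,$$
with $\chi_a(ht_j)=X_{i_j}-x$ for all $j$. Given a probability density $\varphi$ for $a$, set
$$W_{\mathbf i}=\frac{\varphi(a)\prod_jK_j(t_j)}{h^k\,\big|\det\big((ht_j)^m\big)_{1\le j,m\le k}\big|^{d-1}},\qquad \ell_j=\prod_{m\ne j}\frac{t_m}{t_m-t_j}.$$
Other tuples get weight zero, and $\varphi=1$ if $d=1$. Define $\widetilde\mu_k=\widetilde N/\widetilde D$, where
$$\big(\widetilde N(x),\widetilde D(x)\big)=\frac{(n-k)!}{n!}\sum_{\mathbf i}W_{\mathbf i}\,Z_{i_1}\cdots Z_{i_k}\Big(\sum_j\ell_jY_{i_j},\ 1\Big).\tag{2.3}$$
This is an average of Lagrange extrapolations along curves through $x$. We write $\widehat\mu_k$ for the version in which $\overline G(Y_i)$ is replaced by the Kaplan–Meier value $\overline G_n(Y_i-)$.

**Remark 1.** Kaplan–Meier weights depend on all the responses, so they do not in general preserve the degree. They all equal $1$ when $C$ exceeds every possible lifetime, a case allowed here and in BOS. Our lower bounds therefore also limit any guarantee for Kaplan–Meier weighted ratios that is to hold for all admissible censoring laws.

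## 3. Hypotheses and main results

For $\gamma>0$, let $\|\cdot\|_\gamma$ be the Hölder norm on $\Omega$ based on $\lceil\gamma\rceil-1$ derivatives, so that $\gamma=1$ means Lipschitz. Let $\|\cdot\|_0$ be the supremum norm. Fix $\alpha\ge0$, $\beta>0$, $0<\tau_0<\tau_1<\infty$ and $L>\max(\tau_0^{-2},\tau_1^2)$.

- **H1.** $(T,X)$ has a density on $[\tau_0,\tau_1]\times\Omega$ and is independent of $C$. The function $G$ is continuous and $\overline G(\tau_1)>0$.
- **H2.** $f\le L$, $r_2\ge1/L$ and $\|r_2\|_\alpha\le L$.
- **H3.** $\|\mu\|_\beta\le L$.
- **H4.** The $K_j$ and $\varphi$ are smooth, compactly supported and have integral $1$. If $\alpha=0$, then $K_j\ge0$. If $\alpha>0$, then $\int t^mK_j(t)\,dt=0$ for all integers $1\le m<\alpha+\beta$.
- **H5.** $h\to0$ and, for some $\kappa_0>0$, we have $nh^{d}\ge n^{\kappa_0}$ if $k=1$ and $nh^{d+k(d-1)/2}\ge n^{\kappa_0}$ if $k\ge2$.

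### 3.1. Comments on the hypotheses

H1 contains the support and independence assumptions of BOS, whose smoothness assumption corresponds to $\alpha=1$. H2 and H3 separate the smoothness of the weight from that of the target. H4 and H5 concern only the estimator (2.3). Such kernels exist, since finitely many moments can be prescribed on any interval.

Fix $G$ and let $\mathcal P$ be the class of laws satisfying H1–H3. Put
$$\sigma=k(1+\alpha),\quad s=\min(\beta,\sigma),\quad \rho_n(s)=n^{-s/(2s+d)},\quad\bar\rho_n(s)=(\log n/n)^{s/(2s+d)}.$$

**Theorem 3.1.** *Let $k,d\ge1$. There is $c>0$ such that, for all large $n$, every estimator of degree $k$ satisfies*
$$\sup_{\mathcal P}\mathbb P\big(|\widehat\mu(0)-\mu(0)|>c\rho_n(s)\big)\ge c$$
*and, if $\alpha>0$,*
$$\sup_{\mathcal P}\mathbb P\Big(\sup_{\mathcal C}|\widehat\mu-\mu|>c\bar\rho_n(s)\Big)\ge c.$$
*If $\beta\ge\sigma$, the suprema may be restricted to uniform $X$ and polynomial $\mu$ of degree at most $k$.*

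**Theorem 3.2.** *Assume H4. The following hold uniformly over $\mathcal P$.*

*(a) If $k=1$ or $k(d-1)\le4s$, and $h=n^{-1/(2s+d)}$, then $\widetilde\mu_k(0)-\mu(0)=O_{\mathbb P}(\rho_n(s))$.*

*(b) Under H5, with probability $1-O(n^{-2})$,*
$$\sup_{\mathcal C}|\widetilde\mu_k-\mu|=O(h^s)+O\Big(\sqrt{\log n/(nh^d)}\Big).$$
*This gives the rate $\bar\rho_n(s)$ if $k=1$ or $k(d-1)<4s$.*

*(c) If $d=1$, statement (b) also holds for $\widehat\mu_k$.*

When $\beta\ge\sigma$, the condition $k(d-1)\le 4s$ reads $d\le5+4\alpha$.

**Corollary 3.3.** *If $d\le3+2\alpha$, the minimax pointwise rate over $\mathcal P$ among estimators of degree $k$ is $\rho_n(s)$, for all $k$ and $\beta$. The least degree that attains the unrestricted rate $\rho_n(\beta)$ is then $\lceil\beta/(1+\alpha)\rceil$.*

**Corollary 3.4.** *Let $d=\alpha=1$, $k=2$ and $\beta=4$. Under H1–H5,*
$$\sup_{\mathcal C}|\widehat\mu_2-\mu|=O(h^4)+O_{a.s.}\Big(\sqrt{\log n/(nh)}\Big).$$
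*Conversely, take any sequence of estimators of degree $2$ and any positive $\varepsilon_n=o((\log n/n)^{4/9})$. There is one fixed law in $\mathcal P$, with uniform $X$, quadratic $\mu$ and all $r_\ell\in C^1(\Omega)$, under which the uniform error is not $O_{\mathbb P}(\varepsilon_n)$. In particular, no estimator of degree $2$ satisfies the displayed bound with a power of $h$ above $4$.*

Theorem 3.1 rests on the following family of laws. Choose three laws $F_0,F_1,F_2$ with densities on $[\tau_0,\tau_1]$ such that the points
$$e_j=\Big(\int t^{-1}dF_j,\ \int t^{-2}dF_j\Big)$$
are not collinear. It suffices to concentrate them near three distinct values. Let $\pi_j(\theta)$ be the barycentric coordinates of $\theta\in\mathbb R^2$ in this triangle, and let $\Delta=\{\theta:\min_j\pi_j(\theta)\ge1/4\}$.

A function $\theta:\Omega\to\Delta$ defines a law as follows. Draw $X$ uniformly, draw a label $J$ with probabilities $\pi_j(\theta(X))$, and set $T=T^{(J)}$, where the $T^{(j)}\sim F_j$ are independent of everything else. Then $(r_1,r_2)=\theta$, and every $r_\ell$ is an affine function of $\theta$.

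Write the centroid of the triangle as $b^\circ(\mu^\circ,1)$. Let $\Pi$ be the space of polynomials of degree at most $k$, and let $\mathcal H$ be the closure of $C^\infty(\Omega)$ for $\|\cdot\|_\alpha$. Fix an open ball $\mathcal M\subset\Pi\times\mathcal H$ centred at $(\mu^\circ,b^\circ)$. Take it so small that, for $(\mu,b)\in\mathcal M$, the function $\theta=(b\mu,b)$ has $\pi_j(\theta)\ge0.3$ and defines a law in $\mathcal P$.

**Proposition 3.5.** *There is $c_0>0$ with the following property. For every nonempty open $\mathcal U\subset\mathcal M$ there is $c>0$ such that, for all large $n$ and every estimator of degree $k$,*
$$\sup_{\mathcal U}\mathbb P\big(|\widehat\mu(0)-\mu(0)|>c\rho_n(\sigma)\big)>c_0.$$
*If $\alpha>0$, the same holds for the uniform error on $\mathcal C$, with $\bar\rho_n(\sigma)$.*

Theorem 3.2 follows from the identity
$$\widetilde\mu_k-\mu=\frac{(\widetilde N-\mathbb E\widetilde N)-\mu(\widetilde D-\mathbb E\widetilde D)+(\mathbb E\widetilde N-\mu\,\mathbb E\widetilde D)}{\widetilde D}$$
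and the next three propositions. They assume H1–H4 and hold uniformly over $\mathcal P$.

**Proposition 3.6.** *For small $h$, we have $\mathbb E\widetilde D\ge L^{-k}/2$ and $\mathbb E\widetilde N-\mu\,\mathbb E\widetilde D=O(h^s)$, uniformly on $\mathcal C$.*

**Proposition 3.7.** *Let $U$ be $\widetilde N$ or $\widetilde D$. If $k=1$ or $nh^{d+k(d-1)/2}\ge1$, then $\operatorname{Var}U(x)=O(1/(nh^d))$. Under H5, $\sup_{\mathcal C}|U-\mathbb EU|=O(\sqrt{\log n/(nh^d)})$ with probability $1-O(n^{-2})$.*

**Proposition 3.8.** *Let $d=1$ and assume H5. With probability $1-O(n^{-2})$, using Kaplan–Meier weights changes $\widetilde N$ and $\widetilde D$ by $O(\sqrt{\log n/(nh)})$, uniformly on $\mathcal C$.*

## 4. An explicit example

Take $d=1$ and $\mu(x)=\mu^\circ+ax^2$ with a small $a\neq0$. We compute the bias at $0$, meaning the ratio of expectations minus $\mu(0)$.

**The local linear estimator.** Let $r_2$ be constant, let $C>\tau_1$, and let $K$ be a smooth, symmetric, compactly supported density. The bias of (2.2) is exactly $ah^2\int t^2K$, and its random error is $O_{\mathbb P}((nh)^{-1/2})$. For $h=n^{-1/7}$ the error thus has exact order $n^{-2/7}$, whereas Theorem 3.1 of BOS gives $O(n^{-3/7}\sqrt{\log n})$. Translating $\Omega$ to the positive half-line and smoothing $f$ near its ends makes their hypotheses hold and leaves the calculation unchanged.

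**The estimator $\widetilde\mu_2$.** The chord of $t^2$ through $t_1$ and $t_2$ has the value $-t_1t_2$ at zero. For any $r_2$, the bias therefore factorizes as
$$-ah^2\prod_{j=1}^2\frac{\int tK_j(t)\,r_2(ht)\,dt}{\int K_j(t)\,r_2(ht)\,dt}.$$
If $r_2$ is Lipschitz, each fraction is $O(h)$, and the bias is $O(h^4)$.

**The obstruction.** For $z\in\{z_1,z_2\}$,
$$1=\frac1{1+z^2}+\frac{z\cdot z_1z_2(z_1+z_2)+z^2\cdot(1-z_1z_2)}{(1+z_1^2)(1+z_2^2)}.$$
Put $z=x/h$. On any pair of observations, this identity splits a constant shift of $\mu$ into two parts. The first is a narrow bump, which noise hides. The second is a quadratic vanishing at $0$, whose coefficients are symmetric in the pair and can be imitated by changing $r_2$. The quadratic costs a factor $h^{-2}$, and changing $r_2$ costs $h^{-1}$ per observation. Lemmas 5.2 and 5.3 make this explanation rigorous.

## 5. Proofs and auxiliary results

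The letter $A$ and the symbols $O(\cdot)$ and $\lesssim$ refer to constants independent of $n$, $h$ and the estimator.

### Proof of Proposition 3.5

Call a polynomial $Q$ on $(\mathbb R^2)^n$ a *$k$-polynomial* if it has degree at most $k$ and is affine in each of its $n$ planar arguments. Let $\mathbf Q(\theta)$ be the vector of coefficients of $\xi\mapsto Q(\theta+\xi)$, with Euclidean norm $|\mathbf Q(\theta)|$. One of its coordinates is $Q(\theta)$.

**Lemma 5.1.** *Let $Q,N,D$ be $k$-polynomials. Let $\Theta_1,\dots,\Theta_n$ be independent, with values in $\{e_0,e_1,e_2\}$ and means $\theta_i\in\Delta$. Put $c_1=36^{-k}/16$. There is $A_1\ge1$, depending only on $k$ and the triangle, such that:*

*(i) $|\mathbf Q(\theta'+v)|\le e^{\sqrt k|v|}\,|\mathbf Q(\theta')|$ for all $\theta',v\in(\mathbb R^2)^n$.*

*(ii) If $0<\varepsilon<\lambda$ and $\mathbb P(|N(\Theta)/D(\Theta)-\lambda|>\varepsilon)<c_1$, then $D\not\equiv0$ and $|\mathbf N(\theta)-\lambda\mathbf D(\theta)|\le A_1\varepsilon|\mathbf D(\theta)|$.*

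*(iii) If $\mathbb P(Q(\Theta)<0)<c_1$, then $Q(\theta)\ge|\mathbf Q(\theta)|/A_1$.*

*Proof.* Index the coefficients $c_S$ by sets $S$ of scalar variables. The derivative of $c_S$ in direction $v$ is $\sum_{j\notin S}v_jc_{S\cup\{j\}}$, and each coefficient occurs in at most $k$ such sums. Cauchy–Schwarz gives $|\partial_v\mathbf Q|\le\sqrt k\,|v|\,|\mathbf Q|$, and Gronwall's inequality gives (i).

The eigenvalues of the covariance matrices of the $\Theta_i$ lie in a fixed compact subset of $(0,\infty)$. In the expansion of $Q$ around $\theta$, terms involving different sets of observations are orthogonal. Hence $\mathbb EQ(\Theta)=Q(\theta)$, and $\|Q\|_{L^2}$ is comparable to $|\mathbf Q(\theta)|$. By Result A.1, $\mathbb EQ^4\le36^k(\mathbb EQ^2)^2$.

For (ii), put $Q=N-\lambda D$. By Paley–Zygmund, $Q^2\ge\mathbb EQ^2/2$ with probability at least $4c_1$. By Markov's inequality, $D^2\le\mathbb ED^2/c_1$ with probability at least $1-c_1$. Some outcome therefore satisfies both inequalities and $|N/D-\lambda|\le\varepsilon$. At that outcome $D\ne0$, because $\lambda>\varepsilon$, and $|Q|\le\varepsilon|D|$. Thus $\mathbb EQ^2\le2\varepsilon^2\mathbb ED^2/c_1$.

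For (iii), Hölder's inequality gives $\mathbb E|Q|\ge6^{-k}\|Q\|_{L^2}$. Therefore
$$\mathbb EQ=\mathbb E|Q|-2\,\mathbb EQ_-\ge(6^{-k}-2\sqrt{c_1})\|Q\|_{L^2}=\tfrac12\,6^{-k}\|Q\|_{L^2}.\qquad\square$$

Let $V$ be the space of polynomials in $z=(z^{(1)},\dots,z^{(d)})$ of degree at most $2$ in each coordinate, and let $V_0=\{w\in V:w(0)=0\}$. For $0<h\le1$ and $w\in V_0$, put
$$q(z)=\prod_{l=1}^d\big(1+(z^{(l)})^2\big),\qquad p_w=q+h^\alpha w.$$
Fix $0<\eta\le3^{-d}/2$. In a space with a given basis, the *grid* is the set of elements with all coordinates in $\{0,\eta/k,2\eta/k,\dots,\eta\}$. Let $\mathcal W$ be the grid of $V_0$ for the monomial basis. For $w\in\mathcal W$ we have $|w|\le q/2$, and so $p_w\ge q/2$.

**Lemma 5.2.** *For $w\in\mathcal W$ there are numbers $c_{m,w'}=O(h^{-k\alpha})$, indexed by $w'\in\mathcal W$ and multi-indices $1\le|m|\le k$, such that*
$$\Big(1-\frac1{p_w(z_i)}\Big)\prod_{j\in I}p_w(z_j)=\sum_{m,w'}c_{m,w'}\,z_i^m\prod_{j\in I}p_{w'}(z_j)\tag{5.1}$$
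*for every family $(z_j)_{j\in I}$ of at most $k$ points and every $i\in I$. The implied constant depends only on $k,d,\eta$.*

*Proof.* Every $p_{w'}$ equals $1$ at the origin. Adding points at the origin, we may assume $I=\{1,\dots,k\}$. Write $p=p_w$.

For $v\in V$, exchange the coordinates of $z$ and $z'$ in $v(z)p(z')$ one at a time. The $l$th difference is divisible by $(z-z')^{(l)}$, so
$$v(z)p(z')-v(z')p(z)=\sum_l(z-z')^{(l)}E_l^v(z,z').\tag{5.2}$$
Here $E_l^v$ is linear in $v$. It has degree at most $1$ in the $l$th coordinates of $z$ and $z'$, and at most $2$ in the others.

Define $\Phi_1[v]=v(z_1)$ and
$$\Phi_j[v]=v(z_j)\prod_{i<j}p(z_i)+\sum_l(z-z_j)^{(l)}\,\Phi_{j-1}\big[E_l^v(\cdot,z_j)\big].$$
By induction, $\Phi_j[v]$ is linear in $v$, has total degree at most $j-1$ in $z$, and belongs to $V$ as a function of each of $z_1,\dots,z_j$. By induction and (5.2), its value at $z=z_i$, $i\le j$, is $v(z_i)\prod_{i'\le j,\,i'\ne i}p(z_{i'})$.

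Write $p-1=\sum_lz^{(l)}v_l$ with $v_l\in V$. Average $\sum_lz^{(l)}\Phi_k[v_l]$ over the permutations of $z_1,\dots,z_k$. The result has the form
$$\sum_{1\le|m|\le k}z^mS_m(z_1,\dots,z_k),$$
and at $z=z_i$ it equals the left side of (5.1). Each $S_m$ is a symmetric element of $V^{\otimes k}$ with coefficients $O(1)$.

The products $\prod_jv(z_j)$ with $v\in V$ and $v(0)=1$ span the symmetric tensors, since a homogeneous form vanishing on this affine hyperplane is zero. Fix a basis of such products. Each of the corresponding $v$ equals $p_{\bar w}$ with $\bar w=h^{-\alpha}(v-q)\in V_0$.

Finally, $w'\mapsto\prod_jp_{w'}(z_j)$ is a polynomial of total degree at most $k$ on $V_0$. Its coefficients are fixed linear combinations of its values on $\mathcal W$. Its value at $\bar w$ is therefore a combination of those values with coefficients $O(h^{-k\alpha})$. $\square$

Now fix $y\in\mathcal C$, points $x_1,\dots,x_n\in\Omega$ and functions $\mu_0,b_0$. Put $z_i=(x_i-y)/h$, and assume
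$$|b_0|\le A_0,\qquad h^{2\sigma+2\alpha}\sum_iq(z_i)^{-2}\le A_0.\tag{5.3}$$
Let $\Pi_y$ be the space with basis $(x-y)^m$, $1\le|m|\le k$. Let $\Gamma$ be the grid of $\Pi_y\times V_0\times\mathbb R$. For a level $u\in\mathbb R$ and $\gamma=(g,w,t)$, define
$$\theta_i(u,\gamma)=\frac{b_0(x_i)}{q(z_i)}\Big(p_w(z_i)\{\mu_0(x_i)+u+g(x_i)\}+th^\sigma,\ \ p_w(z_i)\Big),\tag{5.4}$$
and put $M_Q(u)=\max_{\gamma\in\Gamma}|\mathbf Q(\theta(u,\gamma))|$. The next lemma shows that a $k$-polynomial barely reacts to a change of level much smaller than $h^\sigma$.

**Lemma 5.3.** *There is $A_2=A_2(k,d,\eta,A_0)$ such that, for every $k$-polynomial $Q$, every $u\ge0$ and every $\gamma\in\Gamma$,*
$$|\mathbf Q(\theta(u,\gamma))-\mathbf Q(\theta(0,\gamma))|\le\big(e^{A_2uh^{-\sigma}}-1\big)M_Q(0).$$

*Proof.* By Gronwall's inequality it suffices to show $|\partial_u\mathbf Q(\theta(u,\gamma))|\lesssim h^{-\sigma}M_Q(u)$. Fix $u$ and $\gamma=(g,w,t)\in\Gamma$.

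The map $\gamma'\mapsto\mathbf Q(\theta(u,\gamma'))$ has degree at most $k$ in each scalar coordinate. By Lagrange interpolation on $\Gamma$, this map and its first derivatives are $O(M_Q(u))$ on bounded sets.

Put $\phi(x)=1/p_w((x-y)/h)$ and $\nu=\mu_0+u+g+th^\sigma\phi$. For a function $\psi$ and $w'\in\mathcal W$, consider the line with components
$$\zeta\longmapsto\frac{b_0(x_i)\,p_{w'}(z_i)}{q(z_i)}\big(\nu(x_i)+\zeta\psi(x_i),\ 1\big).\tag{5.5}$$
Let $\Lambda(\psi,w')$ be the derivative of $\mathbf Q$ along this line at $\zeta=0$. Every coordinate of $\mathbf Q$ is a $k$-polynomial, so
$$\Lambda(\psi,w')=\sum_{|I|\le k}\sum_{i\in I}\mathbf a_{I,i}\,\psi(x_i)\prod_{j\in I}p_{w'}(z_j),$$
with vectors $\mathbf a_{I,i}$ that depend on neither $\psi$ nor $w'$. Applying (5.1) to each term gives
$$\partial_u\mathbf Q(\theta(u,\gamma))=\Lambda(1,w)=\Lambda(\phi,w)+\sum_{m,w'}c_{m,w'}\,h^{-|m|}\,\Lambda\big((x-y)^m,w'\big).$$
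The first term on the right is $h^{-\sigma}\partial_t\mathbf Q(\theta(u,\gamma))=O(h^{-\sigma}M_Q(u))$.

For $\psi=(x-y)^m$, the point (5.5) differs from $\theta(u,(g+\zeta\psi,w',t))$ by the vector with components
$$\Big(th^\sigma\,\frac{b_0(x_i)}{q(z_i)}\Big\{\frac{p_{w'}(z_i)}{p_w(z_i)}-1\Big\},\ 0\Big).$$
The expression in braces is at most $2h^\alpha$ in absolute value. By (5.3), this vector has norm $O(1)$. Lemma 5.1(i) then shows that $\mathbf Q=O(M_Q(u))$ along (5.5) for $|\zeta|\le1$. Since $\mathbf Q$ has degree at most $k$ in $\zeta$, we get $\Lambda(\psi,w')=O(M_Q(u))$. Finally, $c_{m,w'}h^{-|m|}=O(h^{-k\alpha-k})=O(h^{-\sigma})$. $\square$

We now prove the pointwise and uniform statements together.

*Step 1: a prior on $\mathcal U$.* Fix $(\mu_*,b_*)\in\mathcal U$ and a small $\kappa\in(0,1]$. Write $\Xi=nh^{2\sigma+d}$.

- In the pointwise case, define $h$ by $\Xi=\kappa$ and put $R=1$.
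- In the uniform case, define $h$ by $\Xi=\kappa\log n$ and put $R=\lfloor h^{-\min(\alpha,1)/3}\rfloor$.

The sites $y_l=(l-1)Rh\,(1,\dots,1)$, $1\le l\le R$, lie in $\mathcal C$ for large $n$.

Choose $a=a(k,d)$ so that $u+g$ has monomial coefficients in $[-a\eta,a\eta]$ whenever $0\le u\le\eta$, $y\in\mathcal C$ and $g$ is in the grid of $\Pi_y$. Independently and uniformly, draw the coefficients of $\mu-\mu_*$ from $[-2a\eta,2a\eta]$ and $w_1,\dots,w_R$ from $\mathcal W$. Set
$$b(x)=b_*(x)\prod_{l=1}^R\frac{p_{w_l}}q\Big(\frac{x-y_l}h\Big).$$

Each $w/q$ is a combination, with coefficients $O(\eta)$, of coordinatewise products of the functions $1$, $1/(1+\xi^2)$ and $\xi/(1+\xi^2)$. After subtraction of a constant of size $O(\eta)$, the function $h^{-\alpha}\log(p_w/q)$ and its derivatives up to order $\lceil\alpha\rceil$ are therefore $O(\eta\sum_j(1+|z^{(j)}|)^{-1})$. The $R$ rescaled sites are $R$ apart in every coordinate, so these bounds sum to $O(\eta)$.

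Since $Rh^\alpha\le1$, it follows that $\log(b/b_*)$ is a constant $O(\eta)$ plus $h^\alpha\Psi(x/h)$, where $\Psi$ and its derivatives up to order $\lceil\alpha\rceil$ are $O(\eta)$. Hence $\|b-b_*\|_\alpha=O(\eta)$. Fix $\eta$ so small that the prior is carried by $\mathcal U$.

Put $u_1=\omega h^\sigma$ and $\varepsilon=u_1/(5A_1)$, with a constant $\omega>0$ to be chosen in Step 4. Then $\varepsilon$ has the claimed order. Suppose, for a contradiction, that every law in $\mathcal U$ satisfies
$$\mathbb P\big(\max_l|\widehat\mu(y_l)-\mu(y_l)|>\varepsilon\big)\le c_0.\tag{5.6}$$

*Step 2: undetectable bumps.* Fix a draw from the prior and $t\in[0,\eta]$. Let $b_{-l}$ be $b$ without its $l$th factor, and let $q_l(x)=q((x-y_l)/h)$. Let $\mathbb P_{l,t}$ be the law obtained by adding $th^\sigma b_{-l}/q_l$ to $r_1$. Since $|b_{-l}|\le2\tau_0^{-2}$, the new $\theta$ stays in $\Delta$ for large $n$.

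The likelihood ratios $\mathcal L_l$ of $(X_i,J_i)_{i\le n}$ with respect to the unperturbed law satisfy
$$\mathbb E\,\mathcal L_l\mathcal L_{l'}\le\exp\Big(Anh^{2\sigma}\int q_l^{-1}q_{l'}^{-1}\Big).$$
The integral is $O(h^d)$. For $l\ne l'$ it is $O(h^d/R^2)$, because at each point one factor is at most $4/R^2$. Thus
$$\operatorname{Var}\Big(\frac1R\sum_l\mathcal L_l\Big)\le\frac{e^{A\Xi}-1}R+e^{A\Xi/R^2}-1\le c_0^2$$
for small $\kappa$ and large $n$. In the uniform case this uses that $R$ exceeds a fixed power of $n$. Together with (5.6), it gives
$$\frac1R\sum_l\mathbb P_{l,t}\big(|\widehat\mu(y_l)-\mu(y_l)|>\varepsilon\big)\le2c_0,\tag{5.7}$$
where $\mu$ still denotes the unperturbed polynomial.

*Step 3: reduction to polynomials.* Draw $l$ uniformly, the coefficients of $\mu_0-\mu_*$ uniformly from $[-a\eta,a\eta]$, and the $w_{l'}$, $l'\ne l$, as before. For each $u\in\{0,u_1\}$ and $\gamma=(g,w,t)\in\Gamma$, with $y=y_l$, consider $\mathbb P_{l,t}$ with $\mu=\mu_0+u+g$ and $w_l=w$.

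Given $l$, these parameters have density at most $2^{\dim\Pi}|\mathcal W|$ with respect to the prior. By (5.7), the sum of the $2|\Gamma|$ error probabilities has mean at most $4|\Gamma|\,2^{\dim\Pi}|\mathcal W|\,c_0$. Define $c_0$ so that this equals $c_1/4$. It depends only on $k$ and $d$.

Fix a draw for which the sum is at most $c_1/4$, and put $y=y_l$, $b_0=b_{-l}$ and $\lambda_0=\mu_0(y)\ge\tau_0$. The $2|\Gamma|$ laws are now given by (5.4), and the error event at level $u$ is $|\widehat\mu(y)-\lambda_0-u|>\varepsilon$.

Condition on $\mathcal G=(X_i,C_i,T_i^{(0)},T_i^{(1)},T_i^{(2)})_{i\le n}$, whose distribution is the same under all these laws. By Markov's inequality, with probability at least $3/4$ all the conditional error probabilities are below $c_1$. Moreover,
$$\mathbb E\,h^{2\sigma+2\alpha}\sum_iq_l(X_i)^{-2}\lesssim\Xi\, h^{2\alpha}\lesssim1,$$
where we use $\alpha>0$ in the uniform case. Hence (5.3) holds with probability at least $1/2$, for a constant $A_0$ independent of $\omega$. Fix a value of $\mathcal G$ with both properties.

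The remaining variables $\Theta_i=e_{J_i}$ are independent, with means $\theta_i(u,\gamma)$. Every function on three noncollinear points is the restriction of an affine function. Each $k$-fold sum is therefore a $k$-polynomial in $\Theta$, and this polynomial is the same under all $2|\Gamma|$ laws.

*Step 4: the contradiction.* Choose $\omega$ by $e^{A_2\omega}-1=1/(2A_1)$.

Suppose $\widehat\mu(y)$ has form (R), and put $Q=N-\lambda_0D$. Lemma 5.1(ii), applied at the two levels, gives $D\not\equiv0$ and
$$M_Q(0)\le A_1\varepsilon M_D(0),\qquad M_Q(u_1)\ge(u_1-A_1\varepsilon)M_D(u_1)=4A_1\varepsilon M_D(u_1).$$
Lemma 5.3 gives $M_Q(u_1)\le\frac32M_Q(0)$ and $M_D(u_1)\ge\frac12M_D(0)>0$. These inequalities imply $2\le\frac32$, which is false.

Suppose $\widehat\mu(y)$ has form (Z), and put $Q=Q_{\lambda_0+u_1/2}$. With conditional probability above $1-c_1$, it is positive at level $u_1$ and nonpositive at level $0$. In particular $Q\not\equiv0$. Let $\gamma$ attain $M_Q(0)$. Lemma 5.1(iii), applied to $Q$ and to $-Q$, gives
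$$Q(\theta(u_1,\gamma))-Q(\theta(0,\gamma))\ge M_Q(0)/A_1>0.$$
Lemma 5.3 bounds this difference by $M_Q(0)/(2A_1)$, again a contradiction. $\square$

### Proof of Proposition 3.6

Change variables from the $k$ covariates to $(t_1,\dots,t_k,a)$. The Jacobian is the denominator of $W_{\mathbf i}$. Write $r_a(u)=r_2(x+\chi_a(u))$ and $\mu_a(u)=\mu(x+\chi_a(u))$. By (2.1),
$$\mathbb E\widetilde D=\int\varphi(a)\prod_j\Big(\int K_j(t)\,r_a(ht)\,dt\Big)da.$$
If $\alpha=0$, each inner integral is at least $1/L$. If $\alpha>0$, each converges uniformly to $r_2(x)$. This proves the first claim.

In the same way,
$$\mathbb E\widetilde N-\mu(x)\,\mathbb E\widetilde D=\iint\varphi(a)\prod_j\big(K_j(t_j)\,r_a(ht_j)\big)\Big\{\sum_j\ell_j\mu_a(ht_j)-\mu_a(0)\Big\}\,dt\,da.$$
Uniformly on the support of $\varphi$, the function $\mu_a(u)$ is a polynomial of degree less than $\beta$ with bounded coefficients, plus $O(|u|^\beta)$. The $\ell_j$ are bounded, so the remainder contributes $O(h^\beta)$. The constant term cancels because $\sum_j\ell_j=1$.

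For $m\ge1$, the quantity $\sum_j\ell_jt_j^m$ is the value at $0$ of the remainder of $t^m$ modulo $\prod_j(t-t_j)$. It vanishes for $m<k$. For $m\ge k$ it is a homogeneous polynomial of degree $m$ divisible by $t_1\cdots t_k$. The term $u^m$ thus contributes a bounded combination of products
$$h^m\prod_j\int t^{m_j}K_j(t)\,r_a(ht)\,dt,\qquad 1\le m_j<\beta.$$
Each integral is $O(h^\alpha)$. This is trivial for $\alpha=0$, and otherwise follows from H4 and the Taylor expansion of $r_a$. The total is $O(h^\beta+h^{k+k\alpha})$. $\square$

### Proof of Proposition 3.7

Draw the $t_j$ uniformly from the supports of the $K_j$, and $a$ uniformly from a cube containing the support of $\varphi$. Then $|W_{\mathbf i}|$ is at most a constant times the joint density of the points $x+\chi_a(ht_j)$.

Consider any $j$ of these points. Given the $t$'s and $a_{j+1},\dots,a_k$, their last $d-1$ coordinates are an affine function of $(a_1,\dots,a_j)$ with Jacobian of order $h^{(d-1)j(j+1)/2}$. Their marginal density is therefore $O(B_j)$, where
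$$B_j=h^{-j-(d-1)j(j+1)/2},\qquad\frac{B_j}{n^j}=\frac1{nh^d}\big(nh^{d+j(d-1)/2}\big)^{-(j-1)}.\tag{5.8}$$

Symmetrize the kernel of $U$ and take the Hoeffding decomposition $U-\mathbb EU=\sum_{j=1}^k\binom kjU_j$, with canonical kernels $H_j$. The quantities $f$, $Z_i$, $Y_i$ and $\ell_j$ are bounded. Hence the conditional expectation of $|H_j|$ given any $i$ of its arguments is $O(B_i)$, and that of $H_j^2$ is $O(B_jB_i)$. In particular $\mathbb EU_j^2\lesssim B_j/n^j$, which proves the variance bound.

Now assume H5, so that $B_i\le n^i$ for $0\le i\le k$. Fix an integer $m$ and expand $\mathbb E(\sum_{\mathbf i}H_j^2)^m$. Given the first $m-1$ tuples, there are $O(n^{j-i})$ choices of a last tuple sharing $i$ indices with them. Integrating over its new indices contributes $O(B_jB_i)$. Induction on $m$ gives the bound $O((n^jB_j)^m)$. By Result A.2 and (5.8),
$$\|U_j\|_{L^{2m}}\lesssim(nh^d)^{-1/2}n^{-\kappa_0/2},\qquad j\ge2.$$

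The kernel $H_1$ has supremum and variance $O(h^{-d})$. Apply Bernstein's inequality to $U_1$ and Markov's inequality, with large $m$, to the other terms. At each $x$, the claimed deviation bound then fails with probability below any prescribed negative power of $n$. The summands in (2.3) are Lipschitz in $x$ with a constant polynomial in $n$. A union bound over a net of polynomial size completes the proof. $\square$

### Proof of Proposition 3.8

There are almost surely no ties. Let $S_j$ be the $j$th largest $Y_i$, and put $j_0=\lceil\log n\rceil$. Let $\widehat\Lambda$ be the Nelson–Aalen estimator of $\Lambda_G=-\log\overline G$.

Stopped at $S_j$, the process $\widehat\Lambda-\Lambda_G$ is a martingale with jumps at most $1/j$ and predictable variation at most $\Lambda_G(\tau_1)/j$. Also $|\log\overline G_n(S_j-)+\widehat\Lambda(S_j)|\le2/j$. By Result A.3 and a union bound, with probability $1-O(n^{-2})$,
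$$\Big|\frac1{\overline G_n(S_j-)}-\frac1{\overline G(S_j)}\Big|\lesssim\sqrt{\frac{\log n}j}\qquad\text{for all }j\ge j_0.$$

To treat the largest observations, put $v_j=j/\overline G_n(S_j-)$. The weight $\delta/\overline G_n(S_j-)$ of the observation $S_j$ equals $v_j-v_{j-1}$ for $j\ge2$, and is at most $v_1$ for $j=1$. The $j_0$ largest observations thus have total weight at most $v_{j_0}=O(\log n)$.

With probability $1-O(n^{-2})$, every window $|X_i-x|\le Ah$ contains $O(nh)$ observations. Writing $\widehat Z_i$ for the estimated weights, we obtain
$$\sum_{|X_i-x|\le Ah}|\widehat Z_i-Z_i|\lesssim\log n+\sum_{j\le A'nh}\sqrt{\frac{\log n}j}\lesssim\sqrt{nh\log n}.$$
For $d=1$ we have $|W_{\mathbf i}|\lesssim h^{-k}$. Replacing the $k$ factors in (2.3) one at a time gives the result. $\square$

### Proofs of Theorem 3.1 and the corollaries

*Theorem 3.1.* For $\beta\ge\sigma$, apply Proposition 3.5 with $\mathcal U=\mathcal M$.

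For $\beta<\sigma$, the bound is the classical one of Stone and holds for all estimators. Define $h$, $R$ and $y_l$ as in Step 1, with $\beta$ in place of $\sigma$, and take $b=b^\circ$. Compare $\mu^\circ$ with the functions $\mu^\circ+\eta h^\beta\psi((x-y_l)/h)$, where $\psi$ is smooth, supported in $(-\frac12,\frac12)^d$, and $\psi(0)=1$. For small $\eta$ all these laws lie in $\mathcal P$. For small $\kappa$, the calculation of Step 2 puts the mixture of the alternatives within total variation $1/2$ of the null law. Under one of the laws, the error is therefore at least $\eta h^\beta/2$ with probability at least $1/4$. $\square$

*Corollary 3.3.* Put $k'=\lceil s/(1+\alpha)\rceil\le k$, so that $\min(\beta,k'(1+\alpha))=s$. If $k'\ge2$, then
$$4s>4(k'-1)(1+\alpha)\ge2k'(1+\alpha)\ge k'(d-1).$$
Apply Theorem 3.2(a) with $k'$, and Theorem 3.1. $\square$

*Corollary 3.4.* The upper bound follows from Theorem 3.2(c) and the Borel–Cantelli lemma.

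For the converse, note that here $\mathcal H=C^1(\Omega)$. Suppose the uniform error is $O_{\mathbb P}(\varepsilon_n)$ at every point of $\mathcal M$, and put $\varepsilon_n'=\sqrt{\varepsilon_n\bar\rho_n(4)}$. Then the sets
$$\mathcal F_m=\Big\{(\mu,b)\in\mathcal M:\ \mathbb P\big(\sup_{\mathcal C}|\widehat\mu-\mu|>\varepsilon'_n\big)\le c_0\ \text{ for all }n\ge m\Big\}$$
cover $\mathcal M$. They are relatively closed, because convergence in $\mathcal M$ implies uniform convergence of $\mu$ and convergence of the laws in total variation. By Baire's theorem, one of them contains a nonempty open set. This contradicts Proposition 3.5, since $\varepsilon_n'=o(\bar\rho_n(4))$.

A bound with $h^\gamma$, $\gamma>4$, would give such a sequence $\varepsilon_n$ at $h=(\log n/n)^{1/(2\gamma+1)}$. $\square$

## 6. Appendix

**Result A.1** (O'Donnell, 2014, Theorem 10.21). Consider independent variables with finitely many values, each value having probability at least $\lambda$. If $Q$ is a sum of functions of at most $k$ of these variables, then $\mathbb EQ^4\le(9/\lambda)^k(\mathbb EQ^2)^2$.

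**Result A.2** (randomization and Bonami's inequality; de la Peña and Giné, 1999, Sections 3.5 and 3.2). Let $H$ be a bounded symmetric canonical kernel of order $j$, evaluated at tuples $\mathbf i$ of distinct members of an i.i.d. sample. For every integer $m\ge1$, $\mathbb E(\sum_{\mathbf i}H)^{2m}\le A_{j,m}\,\mathbb E(\sum_{\mathbf i}H^2)^m$.

**Result A.3** (van de Geer, 1995, Lemma 2.1). Let $M$ be a martingale starting at $0$, with jumps at most $b$ in absolute value and predictable variation at most $v$. Then $\mathbb P(\sup|M|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$.

## 7. Conclusion

In one dimension, each additional response allowed in a summand lets an estimator exploit exactly $1+\alpha$ more derivatives of $\mu$. For double sums and the smoothness of $r_2$ assumed by BOS, the bias term can be reduced to $h^4$ when $\mu$ has four bounded derivatives. It cannot be reduced further, even for quadratic $\mu$. The estimator (2.3) serves to establish sharpness, and we make no claim about its finite-sample performance.

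Three questions remain open. For $k\ge2$ we do not know whether the saturation bound is sharp when $d>5+4\alpha$. We have not proved the logarithmic factor in the uniform lower bound for $\alpha=0$. Finally, the upper bound with Kaplan–Meier weights is proved only for $d=1$.
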